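# Sequential One-Sided Testing of Markov Chains: The Price of Adapting to the Alternative

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how quickly a sequential test can reject a known Markov chain on $m$ states. Our benchmark is an *informed* test, which knows how the true transition matrix differs from the null up to a relabeling of the states. For independent samples and a uniform null, one test is known to match this benchmark on every alternative within polylogarithmic factors. We show that this is impossible for Markov data, and we determine the loss.

Suppose the null has transition probabilities of order $1/m$ and likelihood ratios are bounded. If the informed test needs $t\ge m$ samples, then an uninformed test needs $\min\{t^2/m,\ m^{1/3}t\}$ in the worst case, and one test attains this for all $t$, up to logarithmic factors. For $t\ge m^{4/3}$ the bound on likelihood ratios is not needed. The main step is an explicit formula for the informed stopping time of each individual alternative, accurate within a factor $O(\log m)$. It rests on a second-moment inequality, with an absolute constant, for an arbitrary real matrix under a random relabeling.

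## I. Introduction

A monitor that watches a system for faults rarely knows what the next fault will look like. It should run indefinitely while the system follows its specification, and stop soon after the data contradict it. Fields, Javidi and Shekhar [1] formulate this as a one-sided sequential test of a Markov chain. They place an estimate of the alternative in Wald's sequential probability ratio test (SPRT) [2], and conclude that ignorance of the alternative is asymptotically free. They also raise the question of what role side information about the alternative should play.

Their conclusion concerns a fixed number of states. In this paper we fix the error level and let the number of states be large. A test that knows the alternative exactly is then too strong a benchmark, even for independent data [3]. The natural comparison is with a monitor that knows the signature of the fault but not which states it affects. We ask two questions. How many samples does such a monitor need for a given fault? How many more are needed by a monitor that knows nothing? We answer both up to logarithmic factors, for trajectories at least as long as the number of states.

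### A. Notation

Throughout, $m\ge4$. For a matrix $B$, we write $B_{S,R}$ for a submatrix and $B_{S,*}$ for the rows in $S$. The Euclidean or Frobenius norm is $\|\cdot\|_2$, with inner product $\langle\cdot,\cdot\rangle$. The largest absolute entry is $\|\cdot\|_\infty$. The Schatten 4-norm is defined by $\|B\|_4^2=\|BB^\top\|_2$. It is at most $\|B\|_2$, at least the operator norm, and does not increase on passing to a submatrix. For a permutation $\sigma$ of $[m]$, let $B^\sigma_{ij}=B_{\sigma(i)\sigma(j)}$.

Constants $C,c>0$ may change from line to line and depend only on the parameter $\kappa$ below. Constants $C_K$ may also depend on $K$.

## II. Problem Setup

### A. Problem Formulation

The null is a known transition matrix $P$ with
$$1/\kappa\le mP(j|i)\le\kappa\qquad\text{for all } i,j.$$
We observe one trajectory of a chain $Q$ from an arbitrary initial state, and write $A=m(Q-P)$. We do not assume that $Q$ is ergodic. We call $A$ *$K$-bounded* if $\|A\|_\infty\le K$, where $K\ge1$. This is the bounded likelihood ratio condition of [1].

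A *level-$\alpha$ test* is a possibly randomized stopping time $\tau$ with $\mathbb P_P(\tau<\infty)\le\alpha$ from every initial state.

**Definition 1.** An *anomaly* is a nonzero matrix $A$ with zero row sums and entries at least $-1/\kappa$. Thus $P+A^\sigma/m$ is a transition matrix for every $\sigma$. Its *informed stopping time* is
$$T^*(A)=\inf_\tau\ \max_{\sigma,\,X_0}\ \mathbb E_{P+A^\sigma/m}[\tau],$$
where the infimum is over level-$1/10$ tests.

When $P$ is uniform and $\kappa=1$, every $Q\ne P$ corresponds to an anomaly, and the informed test knows $Q$ up to the names of the states.

### B. Related Work

Sethi et al. [4] extend [1] to composite nulls and obtain the optimal stopping time to first order as $\alpha\to0$. Fixed-length identity tests [5], [6] track the number of states, but treat the worst alternative at a prescribed distance from the null.

The relabeling benchmark is that of Blanc, Canonne and Waingarten [3], which is the closest work. They match it within polylogarithmic factors for independent samples and a uniform null, and ask about problems with less symmetry. Acharya et al. [7] had shown a polynomial loss for a related benchmark in closeness testing. Our loss occurs already for the uniform null, and our upper and lower exponents agree.

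Computing $T^*$ is a planted detection problem in the sense of [8]. Thresholds are known for particular signals, including constant submatrices [9], sparse principal components [10] and relabeled random matrices [11]. Elimelech and Huleihel [12] treat arbitrary unweighted planted subgraphs, and show that count, degree and densest-subgraph tests are optimal in several regimes. Han and Niles-Weed [13] study randomly permuted vectors. We treat arbitrary signed, weighted matrices, for which a further Schatten-norm term is necessary.

Several tools are borrowed. Extracting independent samples from the visits to each state appears in [5], and doubling the sample size appears in [3]. Our informed scans are modeled on [10] and [12], and paired perturbations come from [14]. Symmetrization and decoupling [15] and triangular truncation [16] are classical. To our knowledge, Theorem 1 and the induction that proves it are new, as are the resulting formula and exponents.

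## III. Theoretical Results

### A. General Approach

We compare both kinds of test with one explicit quantity.

**Definition 2.** For $v\in\mathbb R^m$ and $B\in\mathbb R^{m\times m}$, let
$$J(v)=\max\Big\{\|v\|_\infty^2,\ \frac{\|v\|_2^2}{\sqrt m},\ \frac{(\mathbf 1^\top v)^2}{m}\Big\},$$
$$I_1(B)=\max_{S\neq\emptyset}\frac{\|B_{S,S}\|_2^2}{|S|},\qquad I_2(B)=\max_{S\ne\emptyset}\frac{\|B_{S,*}\|_4^2}{\sqrt{m|S|}},$$
$$I(B)=\max\Big\{I_1(B),\,I_2(B),\,I_2(B^\top),\,J(\operatorname{diag}B),\,J\Big(\frac{B\mathbf 1}{\sqrt m}\Big),\,J\Big(\frac{B^\top\mathbf 1}{\sqrt m}\Big)\Big\}.$$
For $A\ne0$, put $T(A)=m^2/I(A)$.

Theorem 2 bounds the stopping time of an uninformed test in terms of $T(A)$. Theorem 3, which uses Theorem 1, identifies $T(A)$ with $T^*(A)$. Theorem 4 combines them and gives the matching lower bound.

We first pass from trajectories to independent counts. A *Poisson sample at rate $\lambda$* is an array of independent variables $Z_{ij}\sim\mathrm{Poi}(\lambda mQ(j|i))$. Subtracting the null means gives an array $Y$ with $\mathbb EY=\lambda A$.

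**Lemma 1.**

(a) Let $\ell\ge\log m$ and $\lambda m\ge\ell$. A test on two independent Poisson samples at rate $\lambda$ can be run on $\lceil C\lambda m^2\rceil$ transitions from any state. Its rejection probability does not decrease under any $Q$, and increases by at most $e^{-\ell}$ under $P$.

(b) There is $C_1=C_1(\kappa)$ with the following property. Let $A,A'$ be independent copies of a random anomaly and let $n\ge m\log m$. If
$$\mathbb E\exp\big(C_1n\langle A,A'\rangle/m^2\big)\le2,$$
then every level-$1/10$ test has expected stopping time at least $n/3$, averaged over $A$, from every initial state.

*Proof.* Give each state $i$ an infinite list of independent draws from $Q(\cdot|i)$. Generate the trajectory by taking the next unused entry in the list of the current state.

(a) Draw independent $R_i\sim\mathrm{Poi}(2\lambda m)$. If the trajectory makes fewer than $R_i$ transitions from some state $i$, declare a *shortage* and reject. Otherwise split the first $R_i$ entries of each list by fair coins, and apply the test to the two count arrays. These arrays are defined whether or not a shortage occurs, and they are independent Poisson samples.

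Under $P$, the number of transitions from $i$ in $n$ steps dominates $\mathrm{Bin}(n-1,1/(\kappa m))$. For large $C$, Chernoff bounds give a shortage probability of at most $2me^{-3\lambda m}\le e^{-\ell}$.

(b) Put $\lambda=C_1n/(\kappa m^2)$. A Poisson sample is the sum of an array with means $\lambda(1/\kappa+A_{ij})$ and independent noise whose law does not depend on $A$. For the first array, the likelihood ratios of $A$ and $A'$ against the null have inner product $\exp(\kappa\lambda\langle A,A'\rangle)$. The mixture therefore has $\chi^2$-divergence at most $1$ from the null, and total variation distance at most $1/2$.

Given a Poisson sample, order the transitions in each row uniformly at random and use them as lists. Simulate $\lfloor n\rfloor$ steps, and reject if the test stops or a list runs out. Under $P$, state $i$ is used at most $1+\mathrm{Bin}(\lfloor n\rfloor,\min\{1,\kappa/m\})$ times in the stochastic order. For large $C_1$, a list therefore runs out with probability at most $1/20$. Under the mixture, this procedure rejects with probability at least $\mathbb P(\tau\le n)$. Hence $\mathbb P(\tau\le n)\le\frac1{10}+\frac1{20}+\frac12<\frac23$. ∎

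Our tests are built from two checks. Take two independent copies of a vector of $d\le m^2$ independent Poisson variables whose null means are at most $\nu$. Subtract the null means to get $Y,Y'$, and let $\Delta=\mathbb EY$. Fix $\ell\ge\log m$, and write
$$b(f,u)=\sqrt{2\nu u}\,\|f\|_2+u\|f\|_\infty .$$

- The *coordinate check* rejects if $\|Y'\|_\infty>\sqrt{8\nu\ell}+4\ell$.
- The *collision check with budget $u\ge\ell$* rejects if $\langle Y,Y'\rangle>b(Y,u)$.

By Bernstein's inequality (Appendix A), applied conditionally on $Y$, their null rejection probabilities are at most $2e^{-2\ell}$ and $e^{-u}$.

**Lemma 2.** If $\|\Delta\|_\infty\ge C(\sqrt{\nu\ell}+\ell)$, the coordinate check rejects with probability at least $3/4$. If
$$\|\Delta\|_2^2\ge C\big(\nu\sqrt{du}+u(\nu+\ell)\big),$$
one of the two checks rejects with probability at least $3/4$.

*Proof.* The variance $v_e$ of coordinate $e$ is at most $\nu+|\Delta_e|$, so the first claim follows from Chebyshev's inequality.

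For the second claim, we may then assume $\|\Delta\|_\infty\le C(\nu+\ell)$. The statistic $\langle Y,Y'\rangle$ has mean $\|\Delta\|_2^2$ and variance
$$\sum_e(v_e^2+2v_e\Delta_e^2)\le C\big(d\nu^2+(\nu+\ell)\|\Delta\|_2^2\big).$$
Since $\nu|\Delta_e|\le\nu^2+\Delta_e^2$, we also have $\nu\,\mathbb E\|Y\|_2^2\le2d\nu^2+(1+\nu)\|\Delta\|_2^2$. Bernstein's inequality gives $\|Y\|_\infty\le C(\nu+\ell)$ with probability at least $0.95$. By Markov's inequality, with probability at least $0.9$,
$$b(Y,u)\le C\big(\nu\sqrt{du}+\sqrt{u(1+\nu)}\,\|\Delta\|_2+u(\nu+\ell)\big).$$
If the constant in the hypothesis is large enough, this threshold and the standard deviation are both at most $\|\Delta\|_2^2/10$. Chebyshev's inequality finishes the proof. ∎

### B. A Second-Moment Inequality

All constants in this subsection are absolute.

**Theorem 1.** There is $c>0$ such that every real $m\times m$ matrix with $I(B)\le c$ satisfies
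$$\mathbb E\exp\langle B,B^\sigma\rangle\le2,$$
where $\sigma$ is a uniform permutation.

We first show that this condition describes the unit ball of a seminorm, so that $B$ can be decomposed freely. Let a finite group $\Gamma$ act orthogonally on a Euclidean space. For uniform $g\in\Gamma$, define
$$F_\Gamma(x,y)=\mathbb E\,e^{\langle x,gy\rangle},\qquad\|x\|_\Gamma=\inf\{s>0:F_\Gamma(x/s,x/s)\le2\}.$$

**Lemma 3.** The function $\|\cdot\|_\Gamma$ is a seminorm with unit ball $\{x:F_\Gamma(x,x)\le2\}$. If $\Gamma'$ is a subgroup of $\Gamma$, then $\|x\|_\Gamma\le\|x\|_{\Gamma'}$.

*Proof.* Let $\mu_r(x)=\mathbb E(gx)^{\otimes r}$. Then $F_\Gamma(x,y)=\sum_r\langle\mu_r(x),\mu_r(y)\rangle/r!$, so $F_\Gamma(x,y)^2\le F_\Gamma(x,x)F_\Gamma(y,y)$. For a convex combination $x=\sum_a\theta_ax_a$, Jensen's inequality gives
$$F_\Gamma(x,x)\le\sum_{a,b}\theta_a\theta_bF_\Gamma(x_a,x_b)\le\max_aF_\Gamma(x_a,x_a).$$
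The stated set is therefore convex. It is also closed and symmetric, and it contains a neighborhood of $0$. Finally, $\mu_r(x)$ for $\Gamma$ is an average of isometric images of $\mu_r(x)$ for $\Gamma'$, so its length is no larger. ∎

Let $W_N$ be the group of signed $N\times N$ permutation matrices. Let $\Gamma_N=W_N\times W_N$ act on $N\times N$ matrices by $M\mapsto gMg'^\top$. Define $\rho(M)$ as the least $\rho\geq 0$ such that, for all $S,R\subseteq[N]$,
$$\|M_{S,R}\|_2^2\le\rho\,(|S|+|R|),\quad\|M_{S,*}\|_4^4\le\rho^2N|S|,\quad\|M_{*,R}\|_4^4\le\rho^2N|R|.$$

The next lemma is the central step. Averaging over the column labels produces a problem of the same kind, with half the dimension and with $\rho$ essentially squared.

**Lemma 4.** There is $C_0$ such that $\|M\|_{\Gamma_N}^2\le C_0\,\rho(M)$ whenever $N$ is a power of two.

*Proof.* We use induction on $N$. For $N=1$ the claim holds for any $C_0\ge1$, because $\cosh 1<2$. For $N\ge2$, scale $M$ so that $\rho(M)=\varepsilon:=1/C_0$. We must show $\|M\|_{\Gamma_N}\le1$. The constants $C$ below do not depend on $C_0$.

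*Splitting.* In any submatrix $M_{S,R}$, the squared norms of the rows and columns sum to at most $2\varepsilon(|S|+|R|)$. Some row or column therefore has squared norm at most $2\varepsilon$. Remove such lines one at a time until none is left.

Write $M=M'+M''$, where $M'$ holds the entries removed with a column and $M''$ those removed with a row. By Lemma 3 and the symmetry between rows and columns, it suffices to show $F_{\Gamma_N}(D,D)\le2$ for $D=2M'$. The matrix $M'_{S,*}$ is a triangular truncation of $M_{S,*}$ in the order of removal. By Appendix C, the matrix $D$ and its columns $D_q$ satisfy
$$\|D_q\|_2^2\le8\varepsilon,\qquad\|D\|_2^2\le8\varepsilon N,\qquad\|D_{S,*}\|_4^4\le C\varepsilon^2N|S|.\tag{1}$$

*Averaging over columns.* Write $g'$ as a uniform permutation $\pi$ with independent signs. Average over the signs using $\cosh x\le e^{x^2/2}$. Then average over $\pi$ using Appendix B, which applies when $8\varepsilon\le1$. With $H=DD^\top/\sqrt N$, we obtain
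$$F_{\Gamma_N}(D,D)\le\mathbb E\exp\Big(\frac12\sum_q\langle D_q,gD_{\pi(q)}\rangle^2\Big)\le\mathbb E\exp\Big(\frac5{2N}\sum_{q,l}\langle D_q,gD_l\rangle^2\Big)=\mathbb E\exp\Big(\frac52\langle H,gHg^\top\rangle\Big).$$
It now suffices to show $\|H\|_W\le1/2$, where $W$ denotes $W_N$ acting by conjugation.

*The diagonal of $H$.* By (1), the diagonal entries lie in $[0,C\varepsilon]$ and sum to at most $8\varepsilon\sqrt N$. Apply Appendix B with $w_{ql}=H_{qq}H_{ll}/s^2$, where $s$ is a large multiple of $\varepsilon$. This shows that the diagonal part has $W$-seminorm at most $C\varepsilon$.

*The rest of $H$.* Let $R$ be a uniform subset of size $N/2$, and pad $H_{R,R^c}$ with zeros. The off-diagonal part of $H$ equals $\frac{4(N-1)}N\,\mathbb E H_{R,R^c}$. The signed permutations that preserve $R$ act on this block as $\Gamma_{N/2}$. For every $S$, (1) gives
$$\|H_{S,S}\|_2^2=\frac{\|D_{S,*}\|_4^4}N\le C\varepsilon^2|S|,\qquad\|H_{S,*}\|_4^4\le\frac{\|D_{S,*}\|_4^4\,\|D\|_2^4}{N^2}\le C\varepsilon^4N|S|.$$
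Since $H$ is symmetric, these bounds imply $\rho(H_{R,R^c})\le C\varepsilon^2$. By Lemma 3 and the induction hypothesis,
$$\|H\|_W\le C\varepsilon+C\sqrt{C_0\varepsilon^2}=C(\varepsilon+\sqrt\varepsilon).$$
This is at most $1/2$ when $C_0$ is large enough. ∎

*Proof of Theorem 1.* Let $\|\cdot\|_*$ denote the seminorm of the symmetric group, on vectors or on matrices. We show $\|B\|_*^2\le C\,I(B)$.

Let $N$ be the power of two with $m/8<N\le m/4$. Choose $2N$ disjoint ordered pairs of states uniformly at random. Let $U$ have columns $(e_a-e_{a'})/\sqrt2$ for the first $N$ pairs $(a,a')$, and define $V$ likewise from the other $N$ pairs. Permuting pairs and swapping within pairs acts on the columns of $U$, and separately on those of $V$, by signed permutations.

*Vectors.* We claim that
$$\|v\|_*^2\le C\,J(v).\tag2$$
For constant $v$, this follows from $\langle v,v^\sigma\rangle=(\mathbf 1^\top v)^2/m$. For $v$ with zero sum, symmetry gives $v=\frac{m-1}N\,\mathbb E\,Uw$ with $w=U^\top v$. Hence $\|v\|_*\le8\max_U\|w\|_{W_N}$. If $\|w\|_\infty\le1$, Appendix B gives
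$$F_{W_N}(w,w)\le\mathbb E\exp\Big(\frac12\sum_qw_q^2w_{\pi(q)}^2\Big)\le\exp\Big(\frac{5\|w\|_2^4}{2N}\Big).$$
Since $\|w\|_\infty\le\sqrt2\|v\|_\infty$ and $\|w\|_2\le\|v\|_2$, this proves (2) for zero-sum vectors. The triangle inequality gives it in general.

The matrix $v\mathbf 1^\top/\sqrt m$, its transpose, and the diagonal matrix with diagonal $v$ all have seminorm $\|v\|_*$. In particular, the diagonal part of $B$ has seminorm at most $C\sqrt{I(B)}$.

*Matrices.* Let $B^\circ$ be $B$ with its diagonal set to zero. Let $x$ and $y$ be its vectors of row and column sums, and let $z$ be its total sum. Since $\sqrt J$ is a norm, each of the vectors $x/\sqrt m$, $y/\sqrt m$ and $z\mathbf 1/m^{3/2}$ has $J\le C\,I(B)$.

Define $\tilde B$ to have zero diagonal. For $i\ne j$, let $\tilde B_{ij}$ be the average of $B_{ij}-B_{aj}-B_{ib}+B_{ab}$ over distinct $a,b\notin\{i,j\}$. With $\beta=1/((m-2)(m-3))$, direct summation gives
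$$\tilde B_{ij}=\Big(1+\frac2{m-2}+\beta\Big)B_{ij}+\beta B_{ji}-\frac{x_i+y_j}{m-2}+\beta\,(z-x_i-x_j-y_i-y_j).$$
Transposition preserves $\|\cdot\|_*$, so the first two terms form a matrix of seminorm at least $\|B^\circ\|_*$. By (2), the remaining terms, with their diagonal removed, form a matrix of seminorm at most $C\sqrt{I(B)}$. Thus $\|B^\circ\|_*\le\|\tilde B\|_*+C\sqrt{I(B)}$.

Finally, put $M=U^\top BV$. The entry $(UMV^\top)_{ij}$ vanishes unless $i$ lies in a pair of $U$ and $j$ in a pair of $V$. In that case it equals $(B_{ij}-B_{aj}-B_{ib}+B_{ab})/4$, where $a,b$ are their partners. Therefore
$$\mathbb E\,UMV^\top=\frac{N^2}{m(m-1)}\,\tilde B,$$
and Lemma 3 gives $\|\tilde B\|_*\le64\max_{U,V}\|M\|_{\Gamma_N}$. Each submatrix of $M$ is an orthogonal compression of a submatrix of $B$ with twice as many rows and columns. As $m<8N$, this gives $\rho(M)\le4I(B)$. Lemma 4 completes the proof. ∎

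**Remark 1.** The quantity $\mathbb E\exp\langle B,B^\sigma\rangle-1$ is also the $\chi^2$-divergence from pure noise of $B^\sigma$ plus standard Gaussian noise. Theorem 1 thus gives a detection lower bound for every planted matrix in the Gaussian model as well.

### C. Unknown Alternative

> **Algorithm 1: Uninformed test**
>
> **Input:** null $P$, level $\alpha\in(0,1)$. For rounds $r=1,2,\dots$:
>
> 1. Set $\ell=\ell_r=\log(4mr^2/\alpha)$ and $\lambda=2^r\ell^2/m$.
> 2. Extract two Poisson samples at rate $\lambda$ from new transitions, as in Lemma 1(a). Stop if there is a shortage.
> 3. Run coordinate checks on the entries, the column sums and the trace. Here and below, use $\nu=\kappa\lambda$ for entries and $\nu=\kappa\lambda m$ for sums.
> 4. Run collision checks with budget $2\ell$ on the whole array, each row, each column, the diagonal, and the vector of column sums.
> 5. For every nonempty $S\subseteq[m]$, run a collision check with budget $3|S|\ell$ on the block $S\times S$.
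> 6. Stop if any check rejects.

**Theorem 2.** Algorithm 1 has level $\alpha$. For every $Q\ne P$ and every initial state, with $T=T(A)$,
$$\mathbb E_Q[\tau]\le C\,\Psi\log^2\Big(\frac{m\log\Psi}{\alpha}\Big),\qquad\text{where }\ \Psi=m^{1/3}\big(T+m^{4/3}\big).$$
If $A$ is $K$-bounded, the same bound holds with $\Psi=K^2(m+T^2/m)$.

*Proof.* Under the null, round $r$ rejects with probability at most
$$e^{-\ell}+(2m+9)e^{-2\ell}+\sum_{k\ge1}m^ke^{-3k\ell}\le7e^{-\ell_r}.$$
Since $\sum_r8e^{-\ell_r}\le\alpha$, the test has level $\alpha$.

Now let $\lambda m\ge\ell\ge\log m$, and suppose the checks reject with probability less than $3/4$ under $Q$. Lemma 2 then gives the following bounds, where $k=|S|$ and $a$ is any row, any column, or the diagonal of $A$:
$$\lambda\|A_{S,S}\|_2^2\le C\ell^2\,(k^{3/2}+k/\lambda),\tag3$$
$$\lambda\|A\|_2^2\le C\ell m,\tag4$$
$$\lambda\|a\|_2^2\le C(\ell\sqrt m+\ell^2/\lambda),\tag5$$
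$$\lambda J(A^\top\mathbf 1/\sqrt m)\le C\ell,\qquad\lambda(\operatorname{tr}A)^2/m\le C\ell.\tag6$$
Here we used $A\mathbf 1=0$, which also removes the row-sum term from $I(A)$. Note that $\|\operatorname{diag}A\|_\infty^2\le I_1(A)$.

Suppose first that $\lambda\ge m^{-1/3}$. Using (3) for $k\le m^{2/3}$ and (4) for larger $k$ gives $\lambda I_1(A)\le C\ell^2m^{1/3}$. By (4) and (5),
$$\lambda\|A_{S,*}\|_4^2\le C\ell^2\min\{k\sqrt m,\,m\}\le C\ell^2m^{1/4}\sqrt{mk},$$
and the same holds for columns. The remaining terms of $I(A)$ are covered by (5) and (6). Hence
$$I(A)\le C\ell^2m^{1/3}/\lambda.\tag7$$

Suppose instead that $A$ is $K$-bounded. Any $d$ entries of $A$ have squared sum at most $K\sqrt d\,\|A\|_2$. Every term of $I(A)$ not covered by (6) is therefore at most $K\|A\|_2$. By (4),
$$I(A)\le C\max\big\{K\sqrt{\ell m/\lambda},\ \ell/\lambda\big\}.\tag8$$

Let $r_0$ be the first round with $2^{r}m\ge C'\Psi$, for a large constant $C'$. From that round on, $\lambda m^2\ge C'\ell^2\Psi$. For the first choice of $\Psi$, this implies $\lambda\ge m^{-1/3}$ and contradicts (7), since $I(A)=m^2/T$. For the second choice it contradicts (8).

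Thus every round $r\ge r_0$ rejects with conditional probability at least $3/4$. Round $r$ has length at most $C2^rm\ell_r^2$. Summing over rounds gives $\mathbb E_Q[\tau]\le C\Psi\ell_{r_0}^2$, which is the claimed bound. ∎

**Remark 2.** Only Step 5 takes exponential time. Without it, (8) still holds. For $\lambda\ge1$, the coordinate check and (4) give $\lambda\|A_{S,S}\|_2^2/k\le C\ell^2\min\{k,m/k\}$. The resulting polynomial-time test therefore satisfies Theorem 2 with the first $\Psi$ replaced by $\sqrt m\,T+m^2$.

### D. Alternative Known up to Relabeling

**Theorem 3.** Every anomaly satisfies
$$T(A)\le C\big(T^*(A)+m\log m\big).$$
Every $K$-bounded anomaly satisfies
$$T^*(A)\le C_K\big(T(A)+m\big)\log m.$$
In particular, $c\,T(A)\le T^*(A)\le C_K\,T(A)\log m$ for $K$-bounded anomalies with $T(A)\ge Cm\log m$.

*Proof.* For the first claim, let $n=c\,T(A)$ with $c$ small. If $n<m\log m$, there is nothing to prove. Otherwise apply Theorem 1 to $\sqrt{C_1n}\,A/m$. It verifies the hypothesis of Lemma 1(b) for a uniformly relabeled $A$, so $T^*(A)\ge n/3$.

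For the second claim, constants may depend on $K$. Run Algorithm 1 with $\alpha=1/10$ and with the rate changed to
$$\lambda=C'\ell_r\big(1/m+1/I(A)\big),$$
where $C'$ is large. We add at most one scan to each round, with null rejection probability at most $e^{-\ell}$, so the level is preserved. Round $r$ has length $O(\ell_r(m+T(A)))$. It therefore suffices to show that each round rejects with probability at least $3/4$ under every relabeling. We consider which term attains $I(A)$.

*Column sums or diagonal.* The column-sum and trace terms contradict (6). If the term is $\|\operatorname{diag}A\|_2^2/\sqrt m$, then $C'\ell\le\lambda I(A)\le\lambda K^2\sqrt m$. Hence $\ell/\lambda\le\sqrt m$, and (5) is contradicted. In these cases no scan is needed. The term $\|\operatorname{diag}A\|_\infty^2$ is at most $I_1(A)$.

*The term $I_1$.* Let $S$ attain it, with $k=|S|$. Let $f$ equal $A$ on $S\times S$ and zero elsewhere. Reject if $\langle f^\sigma,Y'\rangle>b(f^\sigma,2k\ell)$ for some $\sigma$. There are at most $m^k$ distinct arrays $f^\sigma$, so the null probability is at most $e^{-\ell}$.

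For the correct $\sigma$, the statistic has mean $x=\lambda\|f\|_2^2\ge C'k\ell$ and variance at most $Cx$. The threshold is at most $C(\sqrt{xk\ell}+k\ell)$. Chebyshev's inequality gives the required power.

*The term $I_2$.* We treat rows; columns are symmetric. Let $S$ attain the maximum, and put
$$k=|S|,\qquad G=A_{S,*}A_{S,*}^\top,\qquad\gamma=\|G\|_2,\qquad x=\lambda\gamma\ge C'\ell\sqrt{mk}.$$
By maximality, $\|G_{S',S'}\|_2^2\le\gamma^2|S'|/k$ for every $S'\subseteq S$. We can therefore remove indices one at a time so that each removed row has squared norm at most $\gamma^2/k$ on the indices still present, itself included. Let $G'$ keep exactly those entries. Its rows have norm at most $\gamma/\sqrt k$, and $\langle G',G\rangle\ge\gamma^2/2$ because $G$ is symmetric.

For each of the at most $m^k$ placements of $S$ in $[m]$, restrict $Y$ and $Y'$ to the corresponding rows and set $f=G'Y$. Reject if $\langle f,Y'\rangle>b(f,2k\ell)$. Conditionally on $Y$, the total null probability is at most $e^{-\ell}$.

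For the correct placement, $\mathbb EY$ is $\lambda A_{S,*}$ with its columns permuted, and this permutation affects none of the following bounds. The statistic has mean $\lambda^2\langle G',G\rangle\ge x^2/2$. The squared operator norm of $A_{S,*}$ is at most $\gamma$, so $\|G'A_{S,*}\|_2^2$ and $\|G'^\top A_{S,*}\|_2^2$ are at most $\gamma^3$. Consequently,
$$\lambda\,\mathbb E\|f\|_2^2\le C(x^3+mx^2),\qquad\operatorname{Var}\langle f,Y'\rangle\le C\lambda\,\mathbb E\|f\|_2^2+C\lambda^3\gamma^3\le C(x^3+mx^2).$$
Also $\|\mathbb Ef\|_\infty\le Kx$ and $\|G'\|_\infty\le K^2m$. By Bernstein's inequality and $\lambda m\ge\ell$, with probability at least $0.95$,
$$\|f\|_\infty\le C\big(x+\gamma\sqrt{\lambda\ell/k}+m\ell\big)\le C\big(x\sqrt{m/k}+m\ell\big).$$
With probability at least $0.9$, the threshold is therefore at most
$$C\Big(\sqrt{k\ell\,(x^3+mx^2)}+x\ell\sqrt{mk}+mk\ell^2\Big).$$
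Since $x\ge C'\ell\sqrt{mk}\ge C'k\ell$, this and the standard deviation are at most $x^2/20$ for large $C'$. Chebyshev's inequality again gives the required power. ∎

### E. The Price of Adaptivity

Define
$$\Phi(t)=\min\{t^2/m,\ m^{1/3}t\}.$$

**Theorem 4.**

(a) Let $A$ be a $K$-bounded anomaly and put $t=T^*(A)+m\log m$. From every initial state, Algorithm 1 satisfies
$$\mathbb E_{P+A/m}[\tau]\le C_K\,\Phi(t)\log^2\Big(\frac{m\log t}\alpha\Big).$$
If $t\ge m^{4/3}$, this holds for every anomaly, with $C$ in place of $C_K$.

(b) For every $t\ge Cm\log m$, every level-$1/10$ test and every initial state, there is a symmetric anomaly with $\|A\|_\infty\le1/(2\kappa)$ such that
$$T^*(A)\le Ct\log m\qquad\text{and}\qquad\mathbb E_{P+A/m}[\tau]\ge c\,\Phi(t).$$

*Proof.* (a) Theorem 3 gives $T(A)\le Ct$. Apply Theorem 2 with the first $\Psi$ if $t\ge m^{4/3}$, and with the second otherwise.

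(b) Put
$$k_*=\max\{m^{2/3},\,m^2/t\},\qquad k=\lceil k_*/8\rceil,\qquad\varepsilon^2=\frac{m^2}{4\kappa^2k_*t}.$$
Then $\Phi(t)=tm/k_*$ and $\varepsilon\le1/(2\kappa)$. Fix $N,U,V$ as in the proof of Theorem 1, and note that $k\le\min\{N,k_*\}$.

Choose independent uniform $k$-subsets $S,R$ of $[N]$. Let $\Xi$ have independent uniform signs on $S\times R$ and zeros elsewhere. Set
$$A=2\varepsilon\,(U\Xi V^\top+V\Xi^\top U^\top).$$
This matrix is symmetric and has zero row sums. It has $8k^2$ nonzero entries, all equal to $\pm\varepsilon$, and they involve $4k$ states. Thus $I_1(A)\ge2k\varepsilon^2\ge cm^2/t$. By Theorem 3, every realization has $T^*(A)\le Ct\log m$.

Let $n=c_0\Phi(t)$ with $c_0$ small. For an independent copy $A'$, we have $\langle A,A'\rangle=8\varepsilon^2\langle\Xi,\Xi'\rangle$. Averaging over the signs gives
$$\mathbb E\exp\big(C_1n\langle A,A'\rangle/m^2\big)\le\mathbb E\exp\big(\beta\,|S\cap S'|\,|R\cap R'|\big),\qquad\beta=Cc_0^2\,m^2/k_*^4.$$
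Since $k_*^3\ge m^2$, we have $\beta k\le1/2$ for small $c_0$. Hoeffding's comparison of sampling with and without replacement [17] gives
$$\mathbb E\,e^{\theta|S\cap S'|}\le\exp(2\theta k^2/N)\qquad\text{for }0\le\theta\le1.$$
Apply this first with $\theta=\beta|R\cap R'|$, and then to $|R\cap R'|$ with $\theta=2\beta k^2/N\le1$. The expectation is at most $\exp(4\beta k^4/N^2)$, which is at most $2$ for small $c_0$.

Finally, $n\ge c_0t\ge m\log m$. Lemma 1(b) yields a realization with expected stopping time at least $n/3$. ∎

**Remark 3.** Up to logarithms, the price $\Phi(t)/t$ rises from $1$ at $t=m$ to $m^{1/3}$ at $t=m^{4/3}$, and stays there. In terms of $t$ alone, $\Phi(t)\le t^{5/4}$, with equality at $t=m^{4/3}$. Both exponents are therefore optimal in the range $t\ge m$.

**Remark 4.** Running Algorithm 1 beside the test of [1], each at level $\alpha/2$, retains the guarantees of both.

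## IV. Examples

We evaluate Definition 2 in three cases with uniform $P$. In the last two, the affected row and column sets are disjoint and all row and column sums vanish.

| Anomaly | Dominant term | Order of $T(A)$ |
|---|---|---|
| Independent data, $A=\mathbf 1a^\top$ | column sums | $\min\{m/\Vert a\Vert_\infty^2,\ m^{3/2}/\Vert a\Vert_2^2\}$ |
| Any $\pm\varepsilon$ pattern on a $k\times k$ block | $I_1$ | $m^2/(k\varepsilon^2)$ |
| Rank-one $\pm\varepsilon$ pattern on a $k\times(m-k)$ block, $k\le m/2$ | $I_2$ | $m^{3/2}/(\sqrt k\,\varepsilon^2)$ |

In the first case, (6) shows that Algorithm 1 loses only logarithmic factors when $T(A)\ge m$, in agreement with [3].

The second case explains the loss in Theorem 4. The informed test searches for $2k$ labels, while the uninformed test also faces order $k^2$ unknown signs.

The third case shows that the Schatten term cannot be dropped. It exceeds every other term of $I(A)$ by a factor of order $\sqrt{m/k}$.

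## V. Future Work

Our bounds match only up to logarithmic factors. They do not cover informed stopping times below $m$, where most states are never visited. For unbounded anomalies, the range $m\le T^*\le m^{4/3}$ is also open. Sparse nulls, such as random walks on bounded-degree graphs, would need a different notion of relabeling.

The polynomial-time test of Remark 2 pays $\sqrt m$ in place of $m^{1/3}$, and we do not know whether this is necessary. Finally, chains of higher order lead to tensors. There the averaging step of Lemma 4 raises the order of the tensor, so the induction does not apply as it stands.

## Appendix

### A. Bernstein's Inequality

Let $Z$ have independent Poisson coordinates with means at most $\nu$. For fixed $f$ and $u>0$,
$$\mathbb P\big(\langle f,Z-\mathbb EZ\rangle>\sqrt{2\nu u}\,\|f\|_2+u\|f\|_\infty\big)\le e^{-u}.$$
This is the sub-gamma tail bound [18, Section 2.4]. It applies because the log moment generating function is at most $\nu\theta^2\|f\|_2^2/(2(1-\theta\|f\|_\infty))$ for $0<\theta<1/\|f\|_\infty$.

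### B. Sums Along a Random Permutation

For $w\in[0,1]^{N\times N}$ and a uniform permutation $\pi$,
$$\mathbb E\exp\sum_qw_{q\pi(q)}\le\exp\Big(\frac5N\sum_{q,l}w_{ql}\Big).$$
To see this, put $x_{ql}=e^{w_{ql}}-1\le(e-1)w_{ql}$ and expand $\prod_q(1+x_{q\pi(q)})$. Any $s$ prescribed values of $\pi$ have probability at most $(N-s)!/N!\le(e/N)^s$. The expectation is therefore at most $\prod_q\big(1+\frac eN\sum_lx_{ql}\big)$, and $e(e-1)<5$.

### C. Triangular Truncation

Place the rows and columns of a real matrix $X$ in one total order. Let $X'$ keep the entries whose column precedes their row. Then $\|X'\|_4\le3\|X\|_4$.

This is a case of Macaev's theorem [16], and we recall the classical proof. Let $E$ be the symmetric matrix with off-diagonal blocks $X$ and $X^\top$, indexed in the given order. Let $L$ be its strictly lower triangular part, and put $O=L-L^\top$. Then $2L=E+O$ and $\operatorname{tr}L^4=0$. Terms of odd degree in $O$ have zero trace, so
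$$0=\|E\|_4^4+\|O\|_4^4+4\operatorname{tr}(E^2O^2)+2\operatorname{tr}(EOEO).$$
Hölder's inequality gives $\|O\|_4^2\le6\|E\|_4^2$. Since $X'$ is a submatrix of $L$ and $\|E\|_4=2^{1/4}\|X\|_4$, the claim follows.
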